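# The Computational Complexity of Smooth Schrödinger Bridges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth Schrödinger bridges, introduced by Hong, Shi and Niles-Weed, infer trajectories from snapshots under a Gaussian autoregressive prior of order $m$. Their convergence theorem counts iterations of an algorithm that integrates functions exactly, and its finite approximation has no error guarantee. We give two finite algorithms for arbitrary observation times. Suppose there are $K+1$ snapshots of $n$ points in $\mathbb R^d$, and let $B$ be the largest cost of $m+1$ consecutive observations. A randomized algorithm reaches accuracy $\varepsilon$ in time $n^{O(\log B)}\mathrm{poly}(K,d,1/\varepsilon)$. A deterministic algorithm uses $\tilde O(B)^{(m-1)d/2}$ coefficients and, in fixed dimension, is polylogarithmic in $1/\varepsilon$. Under standard complexity hypotheses, the first exponent is optimal up to a constant factor and the second up to a factor $1+o(1)$ as $d\to\infty$.

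## 1 Introduction

In *trajectory inference*, one observes the distributions $\mu_0,\dots,\mu_K$ of a population at times $0=t_0<\dots<t_K=1$ and asks how its members moved. The multi-marginal Schrödinger bridge answers with the law closest to a prior $R$:
$$\min_P \mathrm D(P\,|\,R)\quad\text{subject to}\quad P_k=\mu_k,\quad k\in[K].\tag{1}$$
(Appendix A collects our notation.) Hong, Shi and Niles-Weed [12] obtain smooth trajectories by taking $R$ to be a Gaussian autoregressive process (GAP), such as a Matérn process. Their main result [12, Theorem 5.1] is that belief propagation on phase space reproduces Sinkhorn's algorithm and reaches accuracy $\varepsilon$ in $\tilde O(KC_{\max}/\varepsilon)$ iterations, where $C_{\max}$ is the largest cost of a trajectory.

This does not bound the running time, because each iteration integrates functions on $\mathbb R^{(m-1)d}$. In practice these functions are truncated to $M$ coefficients. Two questions are left open in [12]: whether truncation gives an accurate answer, and whether exponential dependence on $d$ can be avoided. We give algorithms with complete guarantees, together with matching lower bounds. The algorithms depend on a local cost $B\le C_{\max}$.

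**Our contributions:**

- We solve the problem in time $n^{O(\log B)}\mathrm{poly}(K,d,1/\varepsilon)$ (Theorem 5.1). For bounded $B$, this is polynomial in the dimension, the number of snapshots, their size and the inverse accuracy.
- We show that a lattice version of belief propagation is accurate with $M=\tilde O(B)^{(m-1)d/2}$. In fixed dimension, this gives a deterministic algorithm polylogarithmic in $1/\varepsilon$ (Theorem 6.2).
- We prove conditional lower bounds matching both exponents, for every order $m\ge2$ (Theorem 7.1). In particular, under the exponential time hypothesis, no algorithm is polynomial in all of $n,K,d,C_{\max}$ and $1/\varepsilon$.

## 2 Prior work

The closest work is [12], which extends the second-order bridges of [7]. Later phase-space methods [8, 21] learn an acceleration field with a neural network. We know of no published answer to either question above.

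Classical solvers for general multi-marginal transport, including the recent ones of [5], process all $n^{K+1}$ entries of the cost. Polynomial algorithms exist when the interaction graph has bounded treewidth [4, 10], but the precision matrix of a sampled GAP is typically dense. Discarding its small entries leaves interactions of range about $\log(KB/\varepsilon)$, which puts $K$ and $\varepsilon$ in the exponent of $n$. Theorem 5.1 removes both.

Altschuler and Boix-Adserà reduce multi-marginal transport to marginalization [4], and prove hardness by minimizing the transport value over the marginals [2, 3]. Our Lemmas 3.2 and B.1 adapt these reductions. The proof of Theorem 7.1(1) follows their use of separate coordinates for pairwise constraints. Theorem 7.1(2) needs a different construction.

Several other tools are borrowed. Exponential decay for inverses of banded matrices and for conditioned Gaussian processes is well studied [9, 18]. We use a cutoff argument of the kind in [15], and the gluing of local interpolants discussed in [6]. Sinclair and Jerrum [20] showed that crude counts can be boosted to accurate ones; see [17] for a recent extension. Our implementation combines branching particles [1] with backward estimation of guiding functions, as in controlled sequential Monte Carlo [11]. Poisson summation for lattice Gaussians is standard [16], as is the appearance of Euler–Frobenius polynomials in rapidly sampled systems [22].

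## 3 Background

### 3.1 The Multi-Marginal Schrödinger Bridge

Let $\mu_k$ have support $\mathcal X_k\subset\mathbb R^d$ of size at most $n$, where $n\ge2$. Let the density of $(\omega(t_0),\dots,\omega(t_K))$ under the centered Gaussian law $R$ be proportional to $e^{-C}$, with $C(0)=0$. Following [12], we interpret (1) as
$$\mathrm{OPT}(\mu)=\min_{P:\,P_k=\mu_k}\ \mathbb E_P C+\mathrm D\Big(P\,\Big|\,\bigotimes_k\mu_k\Big).\tag{2}$$
For positive scalings $v_k$ on $\mathcal X_k$, put
$$Z(v)=\sum_{\mathbf x}e^{-C(\mathbf x)}\prod_kv_k(x_k),\qquad P_v(\mathbf x)=\frac{e^{-C(\mathbf x)}\prod_kv_k(x_k)}{Z(v)}.$$
The minimizer $P^*$ has the form $P_v$ [12, Section 3.2].

**Definition 3.1.** For $\varepsilon\in(0,1)$, an *$\varepsilon$-solution* is a family $v$ with $\mathrm D(P^*|P_v)\le\varepsilon$ and $|\log Z(v)|\le\varepsilon$.

Filling in both laws with the conditional paths of $R$ preserves their divergence. An $\varepsilon$-solution is therefore equally accurate on phase space and on path space. It also determines $\mathrm{OPT}$ to within $2\varepsilon$, since
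$$\mathrm D(P^*|P_v)=\mathrm{OPT}(\mu)+\log Z(v)-\sum_k\langle\mu_k,\log(v_k/\mu_k)\rangle.\tag{3}$$

### 3.2 Marginalization

Each marginal probability of $P_v$ is a ratio of two partition functions, one of which has a support shrunk to a point. Estimating these suffices.

**Lemma 3.2.** *Given $\bar C\ge2$ with $0\le C\le\bar C$ on $\prod_k\mathcal X_k$, an $\varepsilon$-solution can be computed from $O((nK)^3\log(nK\bar C/\varepsilon))$ estimates of such partition functions, with $O((nK)^2)$ further operations per estimate. It suffices that each estimate be correct to a factor $e^{\pm\tau}$, where $\tau=\varepsilon/(12(K+1)\bar C)$.*

### 3.3 Autoregressive Gaussian processes

A GAP of order $m$ is a stationary solution of
$$\omega^{(m)}+a_{m-1}\omega^{(m-1)}+\dots+a_0\omega=\sigma\xi,$$
where $\xi$ is white noise and the characteristic roots have negative real part. We take $m\ge2$ and $\sigma$ invertible. After replacing each observation $x$ by $\sigma^{-1}x$, the coordinates are independent copies of one scalar process with unit noise.

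Throughout, $c$ denotes a positive constant depending only on this scalar process, and may change between occurrences. It does not depend on the observation times.

The lifted process $\eta=(\omega,y)$, with $y=(\omega',\dots,\omega^{(m-1)})$, is Gauss–Markov with nondegenerate finite-dimensional laws. Our upper bounds also allow arbitrary coefficients and any nondegenerate centered Gaussian initial state of the scalar process, independent of the noise. This includes integrated Brownian motion.

For $S\subseteq[K]$, let $\Sigma_S$ be the covariance of the scalar process at the times in $S$, and set
$$C_S(\mathbf x)=\frac12\sum_{j,k\in S}(\Sigma_S^{-1})_{jk}\langle x_j,x_k\rangle.$$
Then $C=C_{[K]}$, and $C_S$ increases with $S$. With maxima over $\mathbf x\in\prod_k\mathcal X_k$, define
$$C_{\max}=2\vee\max_{\mathbf x}C(\mathbf x),\qquad B=2\vee\max_{\mathbf x}\max_{b-a\le m}C_{a:b}(\mathbf x).$$
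Thus $B\le C_{\max}$, and $B$ is computable in $cKdn^{m+1}$ operations.

As in [12], upper bounds count arithmetic operations. Elementary functions, rounding and random draws have unit cost, and the covariances of $\eta$ at the observation times are given.

## 4 Localizing Schrödinger Bridges

Observing positions does not reveal the derivatives, but it screens the past from the future. Write $\operatorname{Var}_S$ and $\operatorname{Cov}_S$ for moments of the scalar process conditional on $(\omega_k)_{k\in S}$.

**Lemma 4.1.** *There is $\theta\in(0,1)$, depending only on the scalar process, such that the following hold.*

*(a) If $S\supseteq a{:}b$, $U$ is linear in $\eta_0,\dots,\eta_a$ and $U'$ is linear in $\eta_b,\dots,\eta_K$, then*
$$|\operatorname{Cov}_S(U,U')|\le c\,\theta^{b-a}\sqrt{\operatorname{Var}_SU\ \operatorname{Var}_SU'}.$$

*(b) If $U$ is linear in $\eta_k$ and $S$ contains every index within distance $m$ of $k$, then $\operatorname{Var}_SU\le c\operatorname{Var}_{[K]}U$.*

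*(c) On $\prod_k\mathcal X_k$, we have $C_{a:b}\le c(b-a+1)^2B$.*

Part (c) lets us take $\bar C=cK^2B$ in Lemma 3.2. Together with (a), it also shows that the prior has logarithmic memory, up to a constant factor.

**Lemma 4.2.** *For some $L=\lceil c\log B\rceil$, whenever $a'\le a\le b\le b'$ and $b-a\ge L$,*
$$|C_{a':b'}-C_{a':b}-C_{a:b'}+C_{a:b}|\le1\qquad\text{on }\prod_k\mathcal X_k.$$

Making this error at every step of a recursion could cost a factor exponential in $K$. The next section uses the approximation only to guide an unbiased estimator, so that errors do not accumulate.

## 5 Randomized Belief Propagation

Fix $v$. For a partial trajectory $u=x_{a:k}$, define its own weight and the total weight of its continuations by
$$w(u)=e^{-C_{a:k}(u)}\prod_{j=a}^kv_j(x_j),\qquad W(u)=\sum_{x_{k+1},\dots,x_K}w(x_{a:K}).$$
Put $k^-=\max(0,k-L)$. The *message* at time $k$ is the table
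$$H_k(x_{k^-:k})=W(x_{k^-:k})/w(x_{k^-:k}),$$
which has at most $n^{L+1}$ entries. Applying Lemma 4.2 to each continuation gives
$$e^{-1}\le\frac{W(x_{a:k})}{w(x_{a:k})H_k(x_{k^-:k})}\le e\qquad(a\le k^-).\tag{4}$$

**Algorithm 1 (Randomized belief propagation).** Set $\hat H_K=1$. For $k=K-1,\dots,0$ and each window $u_0=x_{a:k}$ with $a=k^-$:

1. For extensions of $u_0$, define the guide $G(x_{a:j})=w(x_{a:j})\hat H_j(x_{j^-:j})$, $j>k$. Let $G(u_0)$ be the sum of $G$ over its one-step extensions.
2. Start one particle at $u_0$. A particle at $u$ sends offspring to each one-step extension $u'$. Their number is an independent, unbiased rounding of $G(u')/G(u)$ to a neighboring integer.
3. Let $X$ count the particles that reach time $K$. Repeat independently, and set $\hat H_k(u_0)$ to a median of means of $G(u_0)X/w(u_0)$.

Return $\hat Z=\sum_{x_0}w(x_0)\hat H_0(x_0)$.

Using this estimator in Lemma 3.2 gives our first main result.

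**Theorem 5.1.** *For every GAP, dimension and choice of observation times, an $\varepsilon$-solution $v$ can be computed with probability at least $0.99$ in*
$$n^{c\log B}\,(Kd/\varepsilon)^c$$
*operations. On the same event, each subsequent sample from a law within total variation distance $\varepsilon$ of $P_v$ takes $(nKd/\varepsilon)^c$ operations.*

## 6 Lattice Belief Propagation

In low dimension it is cheaper to remember derivatives than a window of positions. The Haar implementation in [12, Appendix C] places the derivatives on a grid. We modify it in three ways: derivatives are kept only at every $s$th time, they are whitened, and their range is centered using nearby positions.

Choose a constant integer $s\ge m$ with $c\theta^s\le1/4$, where $c\ge1$ is from Lemma 4.1(a). For $k\in[K]$ divisible by $s$, let
$$Y_k=(\Gamma_k^{-1/2}\otimes I_d)\,y_k,\qquad\Gamma_k=\operatorname{Cov}_{[K]}(y_k).$$
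The vector $Y=(Y_k)$ has dimension $N\le(K+1)(m-1)d$. Write $\varphi_{\mathbf x}$ for its density given all positions $\mathbf x$. Write $\bar Y_k(\mathbf x)$ for the conditional mean of $Y_k$ given only the positions whose indices are within distance $s$ of $k$.

For $\tau\in(0,1)$, put $\Lambda_0=\log(24N/\tau)$ and $\Delta=\Lambda_0^{-1/2}$. With $c$ sufficiently large, define
$$\mathcal G_k(\mathbf x)=\big\{Y_k\in\Delta\mathbb Z^{(m-1)d}:\ \|Y_k-\bar Y_k(\mathbf x)\|_\infty\le c\sqrt B+\sqrt{2\Lambda_0}\big\}.$$
This grid has at most $M=(c\Lambda_0^2B)^{(m-1)d/2}$ points.

**Lemma 6.1.** *For every $\mathbf x\in\prod_k\mathcal X_k$,*
$$e^{-\tau}\le\Delta^N\sum_{Y\in\prod_k\mathcal G_k(\mathbf x)}\varphi_{\mathbf x}(Y)\le e^\tau.$$

Replacing the integrals by these sums thus changes the cost by at most $\tau$, uniformly over trajectories. The guarantee holds for all scalings at once.

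**Theorem 6.2.** *Let $\Lambda=\log(nKdB/\varepsilon)$. For every GAP, dimension and choice of observation times, an $\varepsilon$-solution can be computed deterministically in*
$$(nKdB\Lambda)^c\,(c\Lambda^2B)^{(m-1)d/2}$$
*operations.*

*Proof.* The function $e^{-C(\mathbf x)}\varphi_{\mathbf x}(Y)$ is a known multiple of the joint density of $(\mathbf x,Y)$. By the Markov property, it is a product of boundary factors and factors depending on $(x_{k:k+s},Y_k,Y_{k+s})$. Belief propagation therefore computes the lattice approximation of $Z(v)$ exactly, with messages indexed by $(x_{k-s:k+s},Y_k)$.

An update enumerates at most $n^{3s+1}$ tuples of positions. For each tuple, the kernel is a tensor product over the $d$ coordinates, and applying it takes $O(dM^{1+1/d})$ operations, as in [12, Section 7]. Finally, $M^{1/d}=(c\Lambda_0^2B)^{(m-1)/2}$. Lemmas 6.1 and 3.2 give the result. ∎

## 7 Time complexity and lower bounds

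We use two standard hypotheses [13, 14], in their forms for bounded-error randomized algorithms.

- The *exponential time hypothesis* (ETH), after sparsification, states that for some $\alpha_0>0$, satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $O(2^{\alpha_0N})$.
- The *strong exponential time hypothesis* (SETH) states that for every $\delta>0$ there is $w$ such that satisfiability of $w$-CNF formulas with $N$ variables cannot be decided in time $O(2^{(1-\delta)N})$.

The lower bounds concern only the optimal value, so they do not depend on how a solution is represented.

**Theorem 7.1.** *Fix a stationary GAP of order $m\ge2$ with algebraic coefficients and $\sigma=I$, and let $t_k=k/K$. Consider bounded-error algorithms that estimate $\mathrm{OPT}$ to within $\varepsilon$ from a rational input of bit length $|\mathcal I|$.*

*(1) Under ETH, there is $\alpha>0$ such that, for every $a>0$, no such algorithm runs in time*
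$$O\big((|\mathcal I|C_{\max}/\varepsilon)^a\ n^{\alpha\log C_{\max}}\big).$$

*(2) Under SETH, for every $\delta\in(0,1)$, $a>0$ and sufficiently large $d$, there is $K$ such that no such algorithm for these fixed $d,K$ runs in time*
$$O\big((|\mathcal I|C_{\max}/\varepsilon)^a\ C_{\max}^{(1-\delta)(m-1)d/2}\big).$$

Since $B\le C_{\max}$, both statements also hold with $B$. Part (1) matches the exponent in Theorem 5.1 up to a constant. Part (2) shows that the coefficient $(m-1)/2$ of $d$ in Theorem 6.2 cannot be lowered.

The idea of (2) is that each spatial coordinate can carry $m-1$ integers of size about $\sqrt{C_{\max}}$ in its unobserved derivatives. We store a truth assignment in these integers. Each snapshot reads a small part of the assignment and checks the clauses in that part.

## 8 Discussions and Future Directions

The cost of smoothness can be paid either by remembering $O(\log B)$ positions or by resolving $(m-1)d$ derivatives. Theorem 7.1 shows that neither exponent can be substantially reduced in the worst case.

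There are limitations. The constants $c$ are not optimized, and the upper bounds do not track rounding errors. Theorem 6.2 concerns a modification of the scheme in [12], and we make no claim about its original grids. Also, $B$ grows polynomially when observation times approach each other at a fixed data scale. Theorem 5.1 is then quasi-polynomial.

It remains open whether Theorem 5.1 can be derandomized, and what the best constant in its exponent is for a given prior.

## References

[1] D. Aldous and U. Vazirani. "Go with the winners" algorithms. *FOCS*, 1994.

[2] J. Altschuler and E. Boix-Adserà. Hardness results for multimarginal optimal transport problems. arXiv:2012.05398.

[3] J. Altschuler and E. Boix-Adserà. Wasserstein barycenters are NP-hard to compute. *SIAM J. Math. Data Sci.*, 2022.

[4] J. Altschuler and E. Boix-Adserà. Polynomial-time algorithms for multimarginal optimal transport problems with structure. *Math. Program.*, 2023.

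[5] B. Augustino et al. Faster algorithms for multimarginal optimal transport. arXiv:2608.09513.

[6] C. de Boor. How small can one make the derivatives of an interpolating function? *J. Approx. Theory*, 1975.

[7] Y. Chen, G. Conforti, T. Georgiou and L. Ripani. Multi-marginal Schrödinger bridges. *Geometric Science of Information*, 2019.

[8] B. Dazzini, G. Conforti, A. Durmus and A.-A. Pooladian. Trajectory inference via acceleration matching. arXiv:2608.03916.

[9] S. Demko, W. Moss and P. Smith. Decay rates for inverses of band matrices. *Math. Comp.*, 1984.

[10] J. Fan, I. Haasler, J. Karlsson and Y. Chen. On the complexity of the optimal transport problem with graph-structured cost. arXiv:2110.00627.

[11] J. Heng, A. Bishop, G. Deligiannidis and A. Doucet. Controlled sequential Monte Carlo. arXiv:1708.08396.

[12] W. Hong, Y. Shi and J. Niles-Weed. Trajectory inference with smooth Schrödinger bridges. arXiv:2503.00530.

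[13] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.*, 2001.

[14] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.

[15] A. Målqvist and D. Peterseim. Localization of elliptic multiscale problems. *Math. Comp.*, 2014.

[16] D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.*, 2007.

[17] D. Rohatgi et al. Taming imperfect process verifiers: a sampling perspective on backtracking. arXiv:2510.03149.

[18] F. Schäfer, T. Sullivan and H. Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. *Multiscale Model. Simul.*, 2021.

[19] I. J. Schoenberg. *Cardinal Spline Interpolation*. SIAM, 1973.

[20] A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. and Comput.*, 1989.

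[21] P. Theodoropoulos et al. Momentum multi-marginal Schrödinger bridge matching. 2025.

[22] S. Weller, W. Moran, B. Ninness and A. Pollington. Sampling zeros and the Euler–Frobenius polynomials. *IEEE Trans. Automat. Control*, 2001.

## A List of notation

- $[K]=\{0,\dots,K\}$ and $a{:}b=\{a,\dots,b\}$. Windows of observation times are intersected with $[K]$.
- $\omega_k,y_k,\eta_k$: values at time $t_k$. $P_k$: the position marginal at that time.
- $\mathrm D(\cdot|\cdot)$: Kullback–Leibler divergence.
- $|\cdot|$: Euclidean norm. $e_j$: a standard basis vector. $*$: convolution.

## B Additional results and omitted proofs

### B.1 Proof of Lemma 3.2

Write $v_k=\mu_ke^{f_k}$ and $E(f)=\log Z(v)-\sum_k\langle\mu_k,f_k\rangle$. This function is convex and unchanged by adding constants to the $f_k$. By (3), $E(f)-\min E=\mathrm D(P^*|P_v)$.

At a minimizer $f^*$, the marginal equation makes $e^{-f_k^*(x_k)}$ proportional to $\sum e^{-C(\mathbf x)}\prod_{j\ne k}v_j^*(x_j)$, summed over the other positions. Hence $f_k^*$ has oscillation at most $\bar C$. We may assume that $f^*$ lies in $\mathcal Q=[0,\bar C]^D$, where $D=\sum_k|\mathcal X_k|$. On $\mathcal Q$, the oscillation of $E$ is at most $2(K+1)\bar C$.

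The gradient of $E$ is $((P_v)_k-\mu_k)_k$. Its estimate $g$ has $\ell^1$ error at most $3(K+1)\tau$, so
$$E(f')\ge E(f)+\langle g,f'-f\rangle-\varepsilon/4\qquad(f,f'\in\mathcal Q).$$
Run the ellipsoid method from the ball circumscribing $\mathcal Q$. Cut with $g$ at centers in $\mathcal Q$, and with a violated constraint otherwise. If $g=0$, stop, since the center is $\varepsilon/4$-optimal.

Put $\alpha=\varepsilon/(8(K+1)\bar C)$. After $O(D^2\log(D/\alpha))$ steps, the ellipsoid has smaller volume than $f^*+\alpha(\mathcal Q-f^*)$. Some $f'$ in this set was therefore cut off at a center $f\in\mathcal Q$. Then $\langle g,f'-f\rangle\ge0$, which gives $E(f)\le\min E+\varepsilon/2$.

Select the center in $\mathcal Q$ with the least estimated value of $E$, losing at most $2\tau$. Finally, divide $v_0$ by the estimate of $Z(v)$. ∎

### B.2 Proof of Lemma 4.1

The Cameron–Martin space of the scalar process is the Sobolev space $H^m[0,1]$, with norm
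$$\|f\|^2=\big|\operatorname{Cov}(\eta_0)^{-1/2}(f(0),\dots,f^{(m-1)}(0))\big|^2+\int_0^1\big(f^{(m)}+\dots+a_0f\big)^2.$$
By Sobolev embedding and Grönwall's inequality, this is equivalent to the usual norm. Gaussian conditioning gives
$$\operatorname{Var}_SU=\sup\{U(f)^2:\|f\|\le1,\ f(t_k)=0\text{ for }k\in S\},\tag{5}$$
and $2C_S(\mathbf x)$ is the least value of $\|f\|^2$ among interpolants of $x_S$. For vector-valued $f$, squared norms are summed over coordinates.

Fix a smooth $\chi$ equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Let $I=[t_a,t_{a+m-1}]$ have length $\ell\le1$, and put $\chi_a(t)=\chi((t-t_a)/\ell)$. Suppose $f$ vanishes at $t_a,\dots,t_{a+m-1}$. By Rolle's theorem, each $f^{(i)}$ with $i<m$ has a zero in $I$. Hence $\|f^{(i)}\|_{L^2(I)}\le\ell^{m-i}\|f^{(m)}\|_{L^2(I)}$. Since $|\chi_a^{(j)}|\le c\ell^{-j}$, Leibniz's rule gives a constant $\kappa>1$, independent of the times, with
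$$\|\chi_af\|\le\kappa\|f\|,\qquad\|(1-\chi_a)f\|\le\kappa\|f\|.\tag{6}$$

*(a)* First let $b=a+m-1$. If $f$ vanishes at the times in $S$, so does $g=(1-\chi_a)f$. Moreover, $U(g)=U(f)$ and $U'(g)=0$. By (5) and (6),
$$\operatorname{Var}_SU\le\kappa^2\operatorname{Var}_S(U+\lambda U')\qquad\text{for all }\lambda.$$
Minimizing over $\lambda$ bounds the absolute conditional correlation by $\theta_0=\sqrt{1-\kappa^{-2}}$.

For general $b$, note that $(\eta_k)$ remains a Gaussian Markov chain given $\omega_S=0$. Under this law, set $U_j=\mathbb E[U|\eta_j]$ for $a\le j\le b$. Then $\operatorname{Cov}_S(U,U')=\operatorname{Cov}_S(U_j,U')$. For $j'=j+m-1\le b$, we have $U_{j'}=\mathbb E[U_j|\eta_{j'}]$, so the first case gives $\operatorname{Var}_SU_{j'}\le\theta_0^2\operatorname{Var}_SU_j$. Iterating bounds the correlation by $\theta_0^{\lfloor(b-a)/(m-1)\rfloor}$.

*(b)* Take $f$ vanishing at the times in $S$. Multiply it by $\chi_{k-m+1}$ and then by $1-\chi_k$, omitting a factor if its indices leave $[K]$. The result vanishes at every observation time, has the same derivatives at $t_k$, and has norm at most $\kappa^2\|f\|$. Apply (5).

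*(c)* We may assume $b-a>m$. Let $f_k$ be the least-norm interpolant of $x_{k:k+m}$, so that $\|f_k\|^2\le2B$. The difference $f_k-f_{k-1}$ vanishes at $t_k,\dots,t_{k+m-1}$. Set
$$f=f_a+\sum_{k=a+1}^{b-m}\chi_k(f_k-f_{k-1}).$$
For $j\in a{:}b$, the sum telescopes to $f(t_j)=f_{\max(a,j-m)}(t_j)=x_j$. By (6), $\|f\|\le(1+2\kappa(b-a))\sqrt{2B}$. ∎

### B.3 Proof of Lemma 4.2

The expression to be bounded is the sum, over $a'<i\le a$ and $b\le j<b'$, of
$$I_{ij}=C_{i-1:j+1}-C_{i-1:j}-C_{i:j+1}+C_{i:j}.$$
Condition on $x_{i:j}$. Let $z,z'\in\mathbb R^d$ be the standardized residuals of $x_{i-1}$ and $x_{j+1}$, and let $\varrho$ be their scalar conditional correlation. Then
$$Q:=C_{i-1:j+1}-C_{i:j}=\frac{|z|^2-2\varrho\langle z,z'\rangle+|z'|^2}{2(1-\varrho^2)},\qquad I_{ij}=Q-\frac{|z|^2+|z'|^2}2.$$
The correlation matrix has eigenvalues $1\pm\varrho$, so $|I_{ij}|\le|\varrho|Q$. By Lemma 4.1, this is at most $c\theta^{j-i}(j-i+3)^2B$. At most $\ell+1$ pairs have $j-i=\ell$. The total is therefore at most $cB\sum_{\ell\ge L}\ell^3\theta^\ell$, which is at most $1$ for a suitable $L=\lceil c\log B\rceil$. ∎

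### B.4 Proof of Theorem 5.1

Fix $\tau\le1$ and a window $u_0$ ending at $k$. Suppose that all later tables are correct to a factor $e^{\pm\tau}$, and condition on them. By (4), $e^{-2}\le G/W\le e^2$ on all extensions of $u_0$. Summing gives the same bound at $u_0$. At time $K$ we have $G=W$.

The expected number of particles at $u$ is $G(u)/G(u_0)$. The values of $W$ at any one time sum to $W(u_0)$, so each generation has at most $e^4$ particles in expectation.

Let $X_j$ be the sum of $W(u)/G(u)$ over the particles at time $j$. Since $W(u)$ is the sum of $W(u')$ over one-step extensions, $(X_j)$ is a martingale ending at $X$. Thus
$$\mathbb EX=W(u_0)/G(u_0)\ge e^{-2}.$$
In particular, $G(u_0)X/w(u_0)$ is unbiased for the exact message $H_k(u_0)$.

The variance of a random rounding is at most its mean. Summing over extensions $u'$ that end at $j+1$, we obtain
$$\mathbb E(X_{j+1}-X_j)^2\le\sum_{u'}\frac{G(u')}{G(u_0)}\frac{W(u')^2}{G(u')^2}\le e^4.$$
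Hence $\operatorname{Var}X\le e^4K$. A median of means of $O(K\tau^{-2}\log(1/\delta'))$ runs is correct to a factor $e^{\pm\tau}$ with probability at least $1-\delta'$.

Take $\delta'=\delta/(2Kn^{L+1})$. By backward induction and a union bound, all tables, and hence $\hat Z$, are correct to this factor with probability at least $1-\delta/2$. Each guide value takes $\mathrm{poly}(K,d)$ operations. The expected work up to and including the first inaccurate entry is at most $n^{L+c}(KdL/(\tau\delta))^c$. Aborting after $2/\delta$ times this amount adds failure probability at most $\delta/2$.

Now apply Lemma 3.2 with $\bar C=cK^2B$, and build the tables once more for the final $v$. Taking $\delta$ to be $0.01$ divided by the number of calls proves the first claim.

For sampling, steps 1–3 can be started from any prefix $x_{0:k}$, with $a=0$. The same analysis estimates $W(x_{0:k})$ in polynomial time. Under $P_v$, the law of $x_k$ given $x_{0:k-1}$ is proportional to these numbers. Sample sequentially, estimating each to relative error $\varepsilon/(cK)$ with failure probability $\varepsilon/(cnK)$. The total variation errors sum to at most $\varepsilon$. ∎

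### B.5 Proof of Lemma 6.1

Let $\hat Y$ and $\Xi$ be the mean and covariance of $\varphi_{\mathbf x}$. The diagonal blocks of $\Xi$ are identities. By Lemma 4.1(a), blocks $j$ places off the diagonal have norm at most $4^{-j}$. Hence $\Xi\succeq I/3$. For any shift $z$, Poisson summation gives
$$\Big|\Delta^N\sum_{Y\in\Delta\mathbb Z^N}\varphi_{\mathbf x}(Y+z)-1\Big|\le\sum_{\nu\in\mathbb Z^N\setminus\{0\}}e^{-2\pi^2\Lambda_0|\nu|^2/3}\le(1+3e^{-6\Lambda_0})^N-1\le\frac\tau4.$$

Multiplying $\varphi_{\mathbf x}$ by $e^{t(Y_i-\hat Y_i)}$, for a scalar entry $i$, shifts the density and multiplies it by $e^{t^2/2}$. The resulting lattice mass is at most $2e^{t^2/2}$. By Chernoff's bound, the lattice mass of $\{\|Y-\hat Y\|_\infty>\sqrt{2\Lambda_0}\}$ is at most $4Ne^{-\Lambda_0}=\tau/6$.

It remains to compare $\hat Y_k$ with $\bar Y_k$. Starting from the window that defines $\bar Y_k$, reveal the other positions in order of distance from $k$. Revealing index $j$, when the current set is $S$, changes the conditional mean of an entry $U$ of $Y_k$ by
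$$\operatorname{Cov}_S(U,\omega_j)/\sqrt{\operatorname{Var}_S\omega_j}$$
times a standardized residual. Put $\ell=|j-k|$. By Lemma 4.1(a,b), the displayed factor is at most $c\theta^\ell$ in absolute value. By (c), the residual is at most $\sqrt{2C_{S\cup\{j\}}}\le c\ell\sqrt B$. Summing gives $\|\hat Y_k-\bar Y_k\|_\infty\le c\sqrt B$.

The grids thus contain every lattice point within $\sqrt{2\Lambda_0}$ of $\hat Y$ in the supremum norm. Their mass lies in $[1-\tau/2,1+\tau/4]\subset[e^{-\tau},e^\tau]$. ∎

### B.6 Two lemmas for the lower bounds

**Lemma B.1.** *Let $F(\mathbf x)=C(\mathbf x)+\sum_kg_k(x_k)$ satisfy $|F|\le\bar F$ on $\prod_k\mathcal X_k$, where $\bar F\ge2$. With bounded error, $\min F$ can be estimated to within $(K+1)\log n+21$ from $(nK\bar F)^{O(1)}$ estimates of $\mathrm{OPT}$ on subsets of these supports. The required accuracy is $(nK\bar F)^{-O(1)}$, and the remaining work is polynomial in $\bar F$ and the input length. All exponents are absolute.*

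*Proof.* With $\mathcal H$ denoting entropy, let
$$G(\mu)=\mathrm{OPT}(\mu)+\sum_k\langle g_k+\log\mu_k,\mu_k\rangle=\min_{P:\,P_k=\mu_k}\{\mathbb E_PF-\mathcal H(P)\}.$$
Then $G$ is convex, $|G|\le G_0:=\bar F+(K+1)\log n$, and $0\le\min F-\min G\le(K+1)\log n$.

Parametrize each simplex by omitting one coordinate. The domain then contains a cube $[0,1/n]^D$. For $\nu$ uniform on this cube and $\vartheta=1/\lceil2G_0\rceil$, put
$$\tilde G(\mu)=\mathbb E\,G((1-\vartheta)\mu+\vartheta\nu).$$
This is convex and satisfies $\tilde G\le G+1$. Its $i$th partial derivative is $n(1-\vartheta)/\vartheta$ times the difference between the expectations with $\nu_i=1/n$ and with $\nu_i=0$.

Estimates of $\mathrm{OPT}$ to accuracy $\varepsilon$ thus give polynomially bounded stochastic gradients, with bias at most $2n\varepsilon/\vartheta$ per coordinate. Polynomially many steps of averaged projected stochastic gradient descent give $\bar\mu$ with $\mathbb E\tilde G(\bar\mu)\le\min G+2$. By Markov's inequality, $G((1-\vartheta)\bar\mu+\vartheta\nu)$ is within $20$ of $\min G$ with probability at least $0.9$. Output its estimate.

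Taking medians makes failures of the estimates negligible. Polynomially many bits suffice for the queries, since changing $\mu$ by $t\le1/2$ in $\ell^1$ changes $G$ by at most $\mathrm{poly}(n,K,\bar F)\,t\log(1/t)$. ∎

From now on, $t_k=kh$ with $h=1/K$. Rescale all points by a common factor so that
$$C(\mathbf x)=\sum_{j,k}J_{jk}\langle x_j,x_k\rangle,\qquad J=h^{2m-1}\Sigma_{[K]}^{-1}.$$
Let $\lambda_1,\dots,\lambda_m$ be the characteristic roots, and let $b_h$ be the convolution of the functions $e^{\lambda_iht}\mathbf 1_{[0,1)}(t)$. Define
$$\pi_j=\int b_h(t)b_h(t+j)\,dt,\qquad\Pi(z)=\sum_{|j|<m}\pi_jz^j,$$
$$\Psi(z)=\sum_{|j|\le m}\psi_jz^j=\prod_i(1-e^{\lambda_ih}z)(1-e^{\lambda_ih}/z).$$
Both sequences are real, symmetric and continuous in $h$. A superscript $0$ denotes $h=0$.

The $\pi^0_j$ are the values at the integers of the centered cardinal B-spline of order $2m$. They are positive for $|j|<m$ and sum to one. We use the classical fact that the Euler–Frobenius polynomial $z^{m-1}\Pi^0(z)$ has $2m-2$ simple negative zeros, in reciprocal pairs [19, 22]. For small $h$, the zeros of $\Pi$ are therefore $\rho_l^{\pm1}$, with distinct $\rho_1,\dots,\rho_{m-1}\in(-1,0)$ bounded away from $-1$ and $0$.

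Put $\rho=\max_l|\rho_l|$. Let $A$ be the convolution operator on $\ell^2(\mathbb Z)$ with symbol $\Psi/\Pi$ and coefficients $A(k)$. Write $I=[K]$ and $O=\mathbb Z\setminus I$.

**Lemma B.2.** *For all sufficiently large $K$:*

*(a) $A(k)=\sum_lc_l\rho_l^{|k|}$ for $|k|\ge2$, with all $c_l\ne0$. For every $k$, we have $c^{-1}\rho^{|k|}\le(-1)^kA(k)\le c\rho^{|k|}$. Both claims also hold at $h=0$.*

*(b) $J=A_{II}-A_{IO}A_{OO}^{-1}A_{OI}$, and*
$$|J_{jk}-A(j-k)|\le cK^{2m}\rho^{\operatorname{dist}(j,O)+\operatorname{dist}(k,O)}.$$

*(c) If $g$ is supported in $m{:}K-m$, then $J(\pi*g)=\psi*g$.*

*Proof.* (a) The coefficients of $\Psi(-z)$ converge to those of $(2+z+1/z)^m$, so they are positive. In particular, $\Psi(\rho_l)\ne0$. For $k\ge2$, the only poles of $z^{k-1}\Psi/\Pi$ in the unit disk are the $\rho_l$. Residues give the formula and the upper bound.

Next, $1/\Pi(-z)$ is a positive multiple of $\prod_l(1-|\rho_l|z)^{-1}(1-|\rho_l|/z)^{-1}$. Expanding in geometric series gives the lower bound. The constants are uniform by continuity at $h=0$.

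(b) The process is white noise convolved with all the functions $e^{\lambda_it}\mathbf 1_{t\ge0}$. The filter $1-e^{\lambda_ih}z$, where $z$ delays by $h$, truncates the $i$th function to $[0,h)$. After all $m$ filters, the sampled sequence has autocovariance $h^{2m-1}\pi_j$. The original sampled sequence therefore has covariance operator $h^{2m-1}A^{-1}$. The identity is the Schur complement formula. The estimate follows from (a) and
$$\|A_{OO}^{-1}\|\le\max_{|z|=1}\Pi/\Psi\le ch^{-2m}.$$

(c) We have $A(\pi*g)=\psi*g$, which vanishes on $O$. Apply (b). ∎

### B.7 Proof of Theorem 7.1(1)

Given a 3-CNF formula with $N$ clauses, let $r=\lceil\sqrt N\rceil$ and $K=3r$. Divide the clauses into $r$ groups of size at most $r$, and assign the groups to times $r,\dots,2r-1$. The support at such a time has one point for each satisfying $\pm1$ assignment of the variables in its group. If there is none, the formula is unsatisfiable. All other supports are $\{0\}$. Thus $n\le2^{3r}$.

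For any two assigned times, Lemma B.2 gives, for large $N$,
$$|J_{jk}|\ge c^{-1}\rho^r-cK^{2m}\rho^{2r}\ge e^{-cr}.$$
Introduce a coordinate for each variable and each pair $j<k$ of times whose groups contain it. If the variable receives values $s$ and $s'$ at these times, the coordinate equals $s$ at time $j$ and $-\lambda s'/J_{jk}$ at time $k$. It is zero elsewhere. Its cost is a known constant minus $2\lambda ss'$.

Hence $C$ is a known constant plus $4\lambda$ times the number of disagreements. Since $(K+1)\log n=O(N)$, we can choose $\lambda=O(N)$ so that Lemma B.1 decides satisfiability. The points can be computed and rounded to $N^{O(1)}$ bits with a change of at most $1$ in the cost.

We have $d=N^{O(1)}$ and $C_{\max}\le e^{c\sqrt N}$. The supposed algorithm would decide satisfiability in time $2^{c\alpha N+o(N)}$. This contradicts ETH for small $\alpha$. ∎

### B.8 Proof of Theorem 7.1(2)

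We first force copies of a number at nearby times to agree. We use only sequences of the form $\pi*g$. By Lemma B.2(c), these do not interact with distant times, so their coordinates can be reused.

**Lemma B.3.** *There are $T\ge6m$ and a finite family of sequences $g$, with algebraic entries and support in $m{:}T+1-m$, with the following property. For $\gamma=\pi^0*g$ and $u\in\mathbb R^T$, put*
$$F_g(u)=\langle\gamma u,A^0(\gamma u)\rangle-\sum_k\gamma_k(A^0\gamma)_ku_k^2,$$
*where $\gamma u$ is the entrywise product. Then $\sum_gF_g$ is positive semidefinite, and its kernel consists of the constant vectors.*

*Proof.* Expanding shows that
$$F_g(u)=-\frac12\sum_{j,k}A^0(j-k)\gamma_j\gamma_k(u_j-u_k)^2.\tag{7}$$
Take $T=2m\ell-1$ with $\ell$ large. Adding a constant does not change (7), so assume $u_\ell=0$. Write $\mathcal E(u)=\sum_{j=\ell}^{(2m-1)\ell-1}(u_{j+1}-u_j)^2$.

Let $g_*$ have generating function $z^m(1+z+\dots+z^{\ell-1})^{2m}$. Its sequence $\gamma$ lies between $c^{-1}$ and $\ell^{2m}$ throughout $1{:}T$. Moreover, $A^0\gamma$ has generating function $(-1)^m(1-z^\ell)^{2m}$. The subtracted term in $F_{g_*}$ thus involves only $u_\ell,u_{2\ell},\dots,u_{(2m-1)\ell}$, and is at most $\ell^c\mathcal E(u)$.

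Since $0<\Pi^0\le1$ on the unit circle, $\langle v,A^0v\rangle$ is at least the squared norm of the $m$th difference of $v$. For $v$ supported in $1{:}T$, the discrete Poincaré inequality bounds this below by $(2T)^{-2m}|v|^2$. Consequently,
$$F_{g_*}(u)\ge\ell^{-c}|u|^2-\ell^c\mathcal E(u).\tag{8}$$

For $\ell\le j<(2m-1)\ell$, let $g_j$ consist of the Laurent coefficients of $(z^j+z^{j+1})/\Pi^0(z)$ on the unit circle, truncated to $m{:}T+1-m$. These coefficients decay exponentially away from $j$. Hence $\pi^0*g_j$ differs from $e_j+e_{j+1}$ by at most $ce^{-\ell/c}$ in $\ell^1$ norm. Since $A^0(1)<0$, equation (7) gives
$$F_{g_j}(u)\ge|A^0(1)|(u_{j+1}-u_j)^2-ce^{-\ell/c}|u|^2.$$
Multiply each $g_j$ by an integer, polynomial in $\ell$, large enough to offset the last term of (8). The sum of the forms is then at least $(\ell^{-c}-\ell^{O(1)}e^{-\ell/c})|u|^2$. The coefficient is positive for large $\ell$. ∎

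Next we store $p$ vectors in $\mathbb R^{m-1}$, called *registers*, using only $p+O(1)$ spatial coordinates. Time $k$ holds a copy $u_{k,i}$ of each register $i$ in a set $S_k$. Call $u$ *consistent* if all copies of each register agree.

**Proposition B.4.** *For every $w$ there is $d_0$ such that the following holds for every $p\ge w$. There are $K$, sets $S_k\subseteq\{1,\dots,p\}$ of size $0$ or $w$ that include every $w$-subset, linear maps $V_k:(\mathbb R^{m-1})^{S_k}\to\mathbb R^{p+d_0}$, and quadratic forms $D_k$, such that*
$$F(u)=C(V_0u_0,\dots,V_Ku_K)-\sum_kD_k(u_k)$$
*is positive semidefinite and vanishes exactly on consistent $u$.*

*Proof.* List the $w$-subsets as $S^1,\dots,S^r$. Assign $S^b$ to every time in the block $I_b=\lfloor bK/(r+1)\rfloor+(1{:}T)$, and the empty set to all other times. Number the registers in each $S^b$ from $1$ to $w$, and call these numbers *slots*. Call $u$ *blockwise constant* if $u_k$ is constant on each block. The cost is a sum over spatial coordinates, and we introduce three kinds.

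*Step 1: agreement within blocks.* Use one coordinate for each slot, each entry $l\le m-1$ and each sequence $g$ of Lemma B.3. Let $\gamma^b$ be the translate of $\pi*g$ to $I_b$. At $k\in I_b$, the coordinate equals $\gamma^b_ku_{k,i,l}$, where $i$ occupies that slot. Subtract the terms $\gamma_k^b(J\gamma^b)_ku_{k,i,l}^2$ from its cost. Let $F_1$ be the sum of the resulting forms.

By Lemma B.2(c), $J\gamma^b$ vanishes on the other blocks. The gradient of $F_1$ is therefore exactly zero at every blockwise constant $u$. As $K\to\infty$, Lemma B.2(a,b) shows that $F_1$ converges to a direct sum of copies of the form in Lemma B.3. Fix $K$ so large that $F_1$ is positive definite modulo the blockwise constant vectors.

*Step 2: agreement between blocks.* Choose $2m-2$ consecutive times in the middle of each block, called its *core*. Choose $\beta_k\in\mathbb R^{m-1}$, zero outside the cores, such that for all $b$ and $l$,
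$$\sum_{k\in I_b}\rho_l^{-k}\beta_k=e_l,\qquad\sum_{k\in I_b}c_l\rho_l^k\beta_k=-e_l.\tag{9}$$
This is a Vandermonde system with distinct nonzero nodes. Give register $i$ its own coordinate, equal to $\langle\beta_k,u_{k,i}\rangle$ when $i\in S_k$ and to zero otherwise.

For $b\ne b'$, Lemma B.2(a) and (9) give $\sum_{j\in I_b,k\in I_{b'}}A(j-k)\beta_j\beta_k^\top=-I_{m-1}$. For $j\in O$, they also show that $\sum_{k\in I_b}A(j-k)\beta_k$ does not depend on $b$. The Schur complement therefore subtracts the same Gram matrix for every pair of blocks. Thus
$$\sum_{j\in I_b,\,k\in I_{b'}}J_{jk}\beta_j\beta_k^\top=-Q\qquad(b\ne b'),\tag{10}$$
where $Q\succeq I_{m-1}$ is symmetric.

At consistent $u$, the gradient of this coordinate's cost with respect to $u_{k,i}$ is $2M_{k,i}u_{k,i}$, where
$$M_{k,i}=\beta_k\sum_{j:\,i\in S_j}J_{kj}\beta_j^\top.$$
A local quadratic form can cancel this gradient only if $M_{k,i}$ is symmetric. These matrices vanish outside the cores, and by (10) their sum over each core is symmetric.

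*Step 3: symmetrization.* Fix a block, a slot holding register $i$, entries $l<l'$ and consecutive core times $j,j+1$. Consider a coordinate whose values on this block are
$$\zeta\gamma_ku_{k,i,l}+\gamma'_ku_{k,i,l'},\qquad\gamma_k=\pi_{k-j+m-1},\quad\gamma'_k=\pi_{k-j-m}.$$
The support of $\gamma$ ends at $j$, and that of $\gamma'$ starts at $j+1$. Lemma B.2(c) gives
$$\gamma_k(J\gamma')_k=\pi_{m-1}\psi_m\mathbf 1_{k=j},\qquad\gamma'_k(J\gamma)_k=\pi_{m-1}\psi_m\mathbf 1_{k=j+1}.$$
This coordinate adds $\zeta\pi_{m-1}\psi_m$ to entry $(l,l')$ of $M_{j,i}$ and to entry $(l',l)$ of $M_{j+1,i}$. All its other contributions are diagonal.

The differences $(M_{k,i})_{ll'}-(M_{k,i})_{l'l}$ sum to zero over the core, and $\pi_{m-1}\psi_m\ne0$. Choosing $\zeta$ successively for each $j$ therefore removes all these differences. The same coordinates serve every block, with separate values of $\zeta$, because $J\gamma$ and $J\gamma'$ vanish on the other blocks. Denote the resulting symmetric matrices by $M'_{k,i}$.

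*Step 4: combining the forms.* Let $F_2$ be the cost of the coordinates from Steps 2 and 3, minus $\sum_{k,i}u_{k,i}^\top M'_{k,i}u_{k,i}$. Its gradient vanishes at every consistent $u$, so it is a form on the quotient by the consistent vectors.

If $u$ is blockwise constant with values $u_i^b$, the contributions internal to each block cancel. By (10), what remains is
$$F_2(u)=\sum_{b<b'}\ \sum_{i\in S^b\cap S^{b'}}(u_i^b-u_i^{b'})^\top Q(u_i^b-u_i^{b'}).$$
On the quotient, $F_1$ is positive semidefinite and $F_2$ is positive definite on its kernel. By compactness of the unit sphere, $F=F_2+\Theta^2F_1$ is positive definite there for a large integer $\Theta$. Multiplying the coordinates of Step 1 by $\Theta$ realizes this form. Step 2 uses $p$ coordinates, and the number used in Steps 1 and 3 does not depend on $p$. ∎

We now finish the proof of Theorem 7.1(2). Take $w$ from SETH for $\delta/2$, and apply Proposition B.4 with $p=d-d_0$. The resulting $K$, $V_k$ and $D_k$ do not depend on the formula. An inconsistent integer vector has distance at least $1/\sqrt2$ from the consistent subspace, so $F$ is bounded below by a positive constant on such vectors.

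Given a $w$-CNF formula with $N$ variables, split the variables evenly into $p(m-1)$ groups. Encode the values of each group by an integer in $0{:}q-1$, where
$$q=2^{\lceil N/(p(m-1))\rceil}.$$
Each register holds $m-1$ of these integers. At time $k$, allow exactly those $u_k$ that satisfy all clauses contained in the registers of $S_k$. If there are none, the formula is unsatisfiable. Every clause is checked at some time.

Let $\mathcal X_k$ consist of the points $\sqrt\lambda\,V_ku_k$, with $g_k=-\lambda D_k(u_k)$. When points coincide, keep the smallest value of $g_k$. The minimum of $C+\sum_kg_k$ is $0$ if the formula is satisfiable, and at least a constant times $\lambda$ otherwise. Since $n\le q^{w(m-1)}$, we can choose $\lambda=O(N)$ so that Lemma B.1 distinguishes the two cases. Then $C_{\max}$ and $\bar F$ are $O(Nq^2)$.

The entries of $V_k$ and $D_k$ are fixed numbers obtained from algebraic numbers by arithmetic, exponentials and simple polynomial roots. They can be computed to $N^{O(1)}$ bits in polynomial time. Rounding at this precision changes the objective by at most $1$.

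Up to a factor polynomial in $N$, the supposed algorithm would decide satisfiability in time
$$q^{(1-\delta)(m-1)d+O((a+1)wm)}=O\Big(2^{N\left[(1-\delta)(1+d_0/p)+O((a+1)w/p)\right]}\Big).$$
The constant in the exponent does not depend on $p$. For all sufficiently large $p$, the bracket is less than $1-\delta/2$, contradicting SETH. ∎
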